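# How many users does a multi-way join need under local differential privacy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under local differential privacy (LDP), the size of a multi-way join is usually estimated by building one noisy sketch per table and multiplying the sketches. We ask how the required number of users depends on the shape of the query, and whether this product is the right estimator. We answer both questions for one-round protocols and tables of bounded skew. For every query in which any two tables share at most one join key, we give a closed formula for the number of users, tight up to a constant factor at constant accuracy. Cycles cost nothing, while keys shared by three or more tables can cost polynomial factors. We also prove that products of sketches are polynomially suboptimal in mean squared error. For the 4-clique query on domains of size $d$, they need $\Theta(d^3/\epsilon^2)$ users, whereas the optimum is $\Theta(d^{5/2}/\epsilon^2)$. A new one-bit protocol, LDPCoreSketch, attains the optimum.

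## I. Introduction

In private join size estimation, each user holds one tuple of one table and sends a randomized report to an untrusted server. Zhang, Liu and Yin [1] proposed LDPJoinSketch for this task. Their server builds a fast-AGMS sketch of each table from the reports and multiplies the sketches. They analyze two-way joins, extend the construction to chains and simple cycles without an error bound, and leave general join graphs open.

We ask which features of a query make its size hard to estimate. To separate the shape of the query from the skew of the data, we consider *flat* tables, in which no tuple has more than a constant times its uniform probability. Error is measured in units of the join size of uniform tables.

Suppose attribute $v$ has $d_v$ values and occurs in the set $E_v$ of tables, and table $e$ has $m_e=\prod_{v\in e}d_v$ possible tuples. If any two tables share at most one attribute, we prove that $\Theta(N^*/\epsilon^2)$ users are necessary and sufficient, where

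$$N^*=\max_{v}\ \max_{\emptyset\ne S\subsetneq E_v}\Big(d_v^{\,|S|-1}\prod_{e\in S}m_e\Big)^{1/|S|}. \tag{1}$$

The formula looks at one attribute at a time, so the global structure of the join graph plays no role. Table I gives examples.

**Table I.** Users needed, in units of $1/\epsilon^2$, when all domains have size $d$. Every entry is tight up to a constant.

| Query | Best protocol | Best product of sketches |
|---|---|---|
| Chain or cycle of at least three tables | $d^2$ | $d^2$ |
| $k$ tables on a single attribute | $d^{2-1/(k-1)}$ | $d^{2-1/(k-1)}$ |
| 4-clique (six binary tables) | $d^{5/2}$ | $d^3$ |
| $q$-clique | $d^{3-1/(q-2)}$ | $d^{4-2/(q-2)}$ |
| Fano plane (seven ternary tables) | $d^{7/2}$ | $d^{9/2}$ |

There are two obstacles.

**Challenge I: one sketch must serve all attributes of a table.** An attribute shared by three or more tables needs polynomially many hash buckets. In a multi-dimensional sketch these bucket counts multiply, and every cell receives the full privacy noise.

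**Challenge II: the server may be nonlinear.** Nonlinear estimators do better here, so a variance calculation cannot give the optimal lower bound.

**Main idea.** For Challenge I, we replace each table by a low-rank approximation that the server never learns. The join size of the approximations is a function of a constant number of scalars, and each scalar needs buckets on at most one attribute. For Challenge II, we hide a parity constraint at one attribute and bound the information about it one value at a time.

Our contributions are as follows.

- **LDPCoreSketch** attains error $\alpha$ with $\mathrm{poly}(1/\alpha)\,N^*/\epsilon^2$ users, each sending one bit (Theorem 1).
- Below a constant times $N^*/\epsilon^2$ users, no one-round protocol can tell an **empty join** from a join of twice the uniform size (Theorem 2).
- For regular queries, we determine the number of users needed by the best **product of sketches**, over all randomizers and sketch designs (Theorem 3).

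## II. Related work

**Join size estimation.** AGMS sketches [2] and their bucketed version [3] were extended to multi-way joins in [4]–[6]. The matched signs and shared buckets used below come from this line of work. Heddes et al. [7] sketch cyclic tensor networks, and Kallaugher, Kapralov and Price [8] prove sketching lower bounds for hypergraph counting. These results concern space and have no privacy noise.

**Local differential privacy.** For two tables, (1) gives $N^*=d$. This case is essentially known from identity testing [9] and collision probability estimation [10]. Pairwise statistics are studied in [11] and power sums in [12], [13]. Their worst-case additive errors, of order at least $1/(\epsilon\sqrt n)$, are too coarse for the tiny selectivity of a flat multi-way join. Subgraph counting under edge LDP [14], [15] is a different model: there the pair of vertices to which a private bit refers is public, whereas here the tuple itself is secret. We know of no earlier tight bound for cyclic joins in the model of [1].

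**Techniques.** Our low-rank step adapts randomized range finding and Tucker sketching [16], [17]. Its analysis follows the counting lemmas for weak regularity [18], [19]. Our hard instances use the parity gadget of Cai, Fürer and Immerman [20], and our bound on a single report is in the style of [21].

## III. Preliminaries

### A. Queries and join size

A query has a set $E$ of $k$ tables, and each table $e$ has a nonempty set of join attributes. Attribute $v$ occurs in $D_v=|E_v|\ge2$ tables. We assume that the query is connected. It is **linear** if any two distinct tables share at most one attribute. Attributes occurring in exactly the same tables may first be merged into one key.

Attribute $v$ has a domain of size $d_v$. To avoid rounding, we take $d_v$ to be a power of two with $d_v\ge2^{D_v}$. Table $e$ has $n$ users, whose tuples are drawn independently from a distribution $p_e$. Section VII treats fixed tables.

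Write $\operatorname{avg}$ for a uniform average. For an assignment $\mathbf a$ of all attributes, let $\mathbf a_e$ be its restriction to $e$. The expected join size is

$$\frac{n^k}{\prod_v d_v^{D_v-1}}\cdot J,\qquad\text{where}\quad J=\operatorname{avg}_{\mathbf a}\prod_e m_e\,p_e(\mathbf a_e). \tag{2}$$

The first factor is the textbook estimate for uniform tables, and the task is to estimate $J$. An instance is **$K$-flat** if $p_e\le K/m_e$ for all $e$.

Throughout, $C$ and $c_0$ denote positive constants that depend only on the query, not on the domain sizes. Their values may change between occurrences.

### B. Local differential privacy

A randomizer $\rho$ is $\epsilon$-LDP if $\rho(o\mid z)\le\exp(\epsilon)\rho(o\mid z')$ for all reports $o$ and tuples $z,z'$. We assume $0<\epsilon\le1$. In a one-round protocol, each user applies one such randomizer. It may depend on the user's table, the user's identity and public randomness. We write the proofs for finite report sets; in general, sums become integrals.

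### C. Matched signs and three inequalities

Let $\Sigma_v=\{s\in\{\pm1\}^{E_v}:\prod_e s(e)=1\}$. For $E'\subseteq E_v$,

$$\operatorname{avg}_{s\in\Sigma_v}\prod_{e\in E'}s(e)=\begin{cases}1,&E'=\emptyset\text{ or }E'=E_v,\\0,&\text{otherwise.}\end{cases} \tag{3}$$

*Matched signs* at $v$ are functions $(\xi_e)_{e\in E_v}$ such that $(\xi_e(a))_e$ is uniform on $\Sigma_v$, independently for each value $a$.

**Hypercontractivity** [22, Theorem 9.21]. If $X$ is a polynomial of degree at most $j$ in independent uniform signs, then $\|X\|_q\le(q-1)^{j/2}\|X\|_2$ for $q\ge2$.

**Finner's inequality** [23]. If every attribute occurs in exactly $D$ tables, then for any finite domains and functions $g_e$,

$$\sum_{\mathbf a}\prod_e|g_e(\mathbf a_e)|\le\prod_e\Big(\sum_z|g_e(z)|^D\Big)^{1/D}.$$

**Monotonicity.** For a multilinear form $\Phi$ and independent random vectors $M_e$, we have $\mathbb E\,\Phi((M_e)_e)^2=\langle\Phi,(\bigotimes_e\mathbb E M_eM_e^T)\Phi\rangle$. This quantity is increasing in each $\mathbb E M_eM_e^T$ in the semidefinite order $\preceq$.

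## IV. LDPCoreSketch

In this section the query is linear.

### A. Client-side of LDPCoreSketch

The users of each table are divided into groups. Each group is given a public bucket function $h$ with $B$ buckets, where $B$ is a power of two, and a public sign function $\chi$. It runs the client of [1], which uses the Hadamard matrix $H_B$ as in [24].

> **Algorithm 1: Client with tuple $z$**
> 1. Take $l$ uniform in $[B]$. It may be public.
> 2. Draw $b\in\{\pm1\}$ with $\Pr[b=-1]=1/(1+\exp(\epsilon))$.
> 3. Send $o=b\,\chi(z)H_B[h(z),l]$.

Let $c_\epsilon=(\exp(\epsilon)+1)/(\exp(\epsilon)-1)\le3/\epsilon$. The *sketch* $M\in\mathbb R^B$ of a group is the average of $c_\epsilon\,o\,H_B[l,\cdot]$ over its users.

**Lemma 1.** Algorithm 1 is $\epsilon$-LDP. The sketch of $n_0$ users of table $e$ satisfies

$$\mathbb E M[c]=\sum_{z:h(z)=c}p_e(z)\chi(z),\qquad \operatorname{Cov}(M)\preceq\frac{9}{n_0\epsilon^2}I.$$

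*Proof.* The report is a randomized response on one bit. We have $\mathbb Eb=1/c_\epsilon$ and $\mathbb E_lH_B[l,c]H_B[l,c']=\mathbf 1\{c=c'\}$. Given $z$, a user's vector therefore has mean $\chi(z)$ in position $h(z)$ and zero elsewhere. Its second moment matrix is $c_\epsilon^2I$. Average over the independent users. ∎

We use groups of $n_0=\lceil9N^*/\epsilon^2\rceil$ users, so that $\operatorname{Cov}(M)\preceq I/N^*$.

### B. Server-side of LDPCoreSketch

Fix $K\ge1$ and $0<\alpha\le1$. Put $f_e=m_ep_e/K$, which takes values in $[0,1]$, and put $t=J/K^k=\operatorname{avg}_{\mathbf a}\prod_ef_e(\mathbf a_e)$. Number the pairs $(e,v)$ with $v\in e$ as $j=1,\dots,R$, and set

$$\delta=\alpha^2/K^{2k},\qquad\lambda_j=\Big(\frac{\delta}{2R}\Big)^{2^j},\qquad r_j=\lceil6/\lambda_j^2\rceil.$$

**Profiles.** For $j=(e,v)$, write a tuple of $e$ as $(a,y)$, where $a$ is its value on $v$. If $e=\{v\}$, then $y$ has one possible value. A *probe* is a uniformly random sign function $\omega(y)$. Its *profile* is

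$$g(a)=\sqrt{d_v/m_e}\,\sum_yf_e(a,y)\,\omega(y).$$

Thus $\mathbb Eg(a)^2\le1$ and $\mathbb Eg(a)^4\le3$. Draw $r_j$ probes for each $j$, all independent, and collect their profiles in

$$u_j(a)=r_j^{-1/2}\big(g_1(a),\dots,g_{r_j}(a)\big).$$

Then $\mathbb E\|u_j(a)\|^2\le1$.

**Statistics.** The server does not learn the profiles. It estimates only the following *Gram*, *core* and *star* statistics:

$$G_j=\operatorname{avg}_a u_j(a)u_j(a)^T,$$

$$A_e=\operatorname{avg}_z f_e(z)\bigotimes_{v\in e}u_{(e,v)}(z_v),\qquad W_v=\operatorname{avg}_a\bigotimes_{e\in E_v}u_{(e,v)}(a).$$

Their dimensions do not depend on the domain sizes. Both $\bigotimes_vW_v$ and $\bigotimes_eA_e$ belong to $\bigotimes_j\mathbb R^{r_j}$, so we can define

$$\tilde t=\Big\langle\bigotimes_vW_v,\ \Big(\bigotimes_j(G_j+\lambda_jI)^{-1}\Big)\bigotimes_eA_e\Big\rangle. \tag{4}$$

> **Algorithm 2: Server**
> 1. Publish the probes.
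> 2. Estimate each entry of each $G_j$, $A_e$ and $W_v$ by averaging $T$ runs of the estimator in Lemma 3 or 4. Every run uses fresh signs, hashes and groups.
> 3. Replace each estimate of $G_j$ by the nearest symmetric positive semidefinite matrix in Frobenius norm.
> 4. Evaluate (4) on the estimates and clip it to $[0,1]$, obtaining $\hat t$. Return $\hat J=K^k\hat t$.

The number $T$ is chosen in Step 3 below. All public functions are drawn in advance, and each user belongs to at most one group. The protocol therefore has one round and is $\epsilon$-LDP on all inputs.

### C. Analysis of estimation error

We first show that $\tilde t$ is close to $t$. We then estimate the statistics, and finally bound the effect of their errors on (4).

**Step 1. The low-rank approximation preserves the join size.**

**Lemma 2.** $\mathbb E|\tilde t-t|\le\delta/2$.

*Proof.* Give all function spaces the inner product $\operatorname{avg}\phi\psi$. For $j=(e,v)$, define the operators

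$$(U_jw)(a)=\langle u_j(a),w\rangle\quad(w\in\mathbb R^{r_j}),\qquad(F_j\psi)(a)=\operatorname{avg}_yf_e(a,y)\psi(y).$$

Then $G_j=U_j^*U_j$. Put

$$P_j=U_j(G_j+\lambda_jI)^{-1}U_j^*=I-\lambda_j(U_jU_j^*+\lambda_jI)^{-1},$$

so that $0\preceq P_j\preceq I$. Apply $P_{(e,v)}$ to coordinate $v$ of $f_e$, for every $v\in e$. The resulting function has the following value at $z$:

$$\Big\langle\bigotimes_{v\in e}u_{(e,v)}(z_v),\ \Big(\bigotimes_{v\in e}(G_{(e,v)}+\lambda_{(e,v)}I)^{-1}\Big)A_e\Big\rangle.$$

Multiplying these functions and averaging gives exactly $\tilde t$. Let $t_j$ be the corresponding average when only $P_1,\dots,P_j$ have been applied. Then $t_0=t$ and $t_R=\tilde t$.

The kernel of $U_jU_j^*$ is $r_j^{-1}\sum_ig_i(a)g_i(a')$. Its mean is the kernel of $F_jF_j^*$, and each entry has variance at most $3/r_j$. Bounding the operator norm by the Hilbert–Schmidt norm gives $\mathbb E\|U_jU_j^*-F_jF_j^*\|\le\sqrt{3/r_j}$. Since $\lambda^2s/(s+\lambda)^2\le\lambda/4$ for $s\ge0$,

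$$\mathbb E\|(I-P_j)F_j\|^2=\mathbb E\|(I-P_j)F_jF_j^*(I-P_j)\|\le\frac{\lambda_j}4+\sqrt{\frac3{r_j}}\le\lambda_j. \tag{5}$$

Consider step $j=(e,v)$. The current function of table $e$ corresponds to an operator $F_jP'$, where $P'$ acts on $y$ and $\|P'\|\le1$. Let $\Theta(\mathbf a)$ be the product of the current functions of all other tables.

Fix the attributes outside $e$. By linearity, no other table contains both $v$ and another attribute of $e$, so $\Theta$ factors as $\phi(a)\psi(y)$. The conditional contribution to $t_{j-1}-t_j$ is then $\langle\phi,(I-P_j)F_jP'\psi\rangle$. As $\|\phi\|^2\|\psi\|^2=\operatorname{avg}_{a,y}\Theta^2$, averaging over the fixed attributes gives

$$|t_{j-1}-t_j|\le\|(I-P_j)F_j\|\,(\operatorname{avg}\Theta^2)^{1/2}. \tag{6}$$

We have $\|(G_i+\lambda_iI)^{-1}U_i^*\|\le\lambda_i^{-1/2}$, and every slice of every $f_{e'}$ has norm at most 1. Hence the current function of a table $e'$ is bounded in absolute value at $z$ by

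$$\prod_{i=(e',v'),\ i<j}\lambda_i^{-1/2}\|u_i(z_{v'})\|.$$

The $u_i$ are independent and $\lambda_i\le1$, so $\mathbb E\,\Theta(\mathbf a)^2\le\prod_{i<j}\lambda_i^{-1}$. By (5), (6) and Cauchy–Schwarz,

$$\mathbb E|t_{j-1}-t_j|\le\Big(\lambda_j\Big/\prod_{i<j}\lambda_i\Big)^{1/2}=\frac\delta{2R}.$$

Sum over $j$. ∎

**Step 2. Every statistic has an estimator with bounded second moment.**

Below, "unbiased" is conditional on the probes, while second moments also average over the probes. We omit the factors $r_j^{-1/2}\le1$.

**Lemma 3.** Each entry of $G_j$ or $A_e$ has an unbiased estimator that uses at most $R+1$ groups and has second moment at most $C$.

*Proof.* Draw an independent uniform sign function $\xi_v$ for each $v\in e$. For a profile $g$ of $(e,v)$, put $\ell(g)=d_v^{-1/2}\sum_ag(a)\xi_v(a)$. Also put $\ell_0=m_e^{-1/2}\sum_zf_e(z)\prod_{v\in e}\xi_v(z_v)$. Then

$$\mathbb E_\xi\,\ell(g)\ell(g')=\operatorname{avg}_ag(a)g'(a),\qquad\mathbb E_\xi\,\ell_0\prod_{v\in e}\ell(g_v)=\operatorname{avg}_zf_e(z)\prod_{v\in e}g_v(z_v).$$

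These are the required entries.

Each factor $\ell$ has the form $m_e^{-1/2}\sum_zf_e(z)\chi(z)$, where $\chi(z)$ is $\xi_v(a)\omega(y)$ or $\prod_v\xi_v(z_v)$. So $\ell$ has bounded degree in independent signs, and $\mathbb E\ell^2\le1$.

Estimate each factor by $\sqrt{m_e}/K$ times a one-bucket sketch from its own group. The conditional variance is at most $m_e/N^*\le1$, by the case $|S|=1$ of (1). The product of these estimates is unbiased, and its second moment is at most $\mathbb E\prod(\ell^2+1)$. This is at most $C$ by Hölder's inequality and hypercontractivity. ∎

**Lemma 4.** Each entry of $W_v$ has an unbiased estimator that uses one group from each table in $E_v$ and has second moment at most $C$.

*Proof.* Write $d=d_v$. The entry is $\operatorname{avg}_a\prod_{e\in E_v}g_e(a)$, for independent profiles $g_e$. Let $\tau_e=\max(1,m_ed/N^*)$. Applying (1) to those $e\in S$ with $\tau_e>1$ gives

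$$\prod_{e\in S}\tau_e\le d\qquad\text{for every }S\subsetneq E_v. \tag{7}$$

Let $e_0$ minimize $\tau_e$. By (7), there is a power of two $B\ge1$ with $d/\tau_{e_0}\le B<2d/\tau_{e_0}$. Draw a uniformly random function $h$ from the values of $v$ to $[B]$, and draw matched signs $\xi_e$.

Table $e$ uses the bucket $h(a)$ and the sign $\xi_e(a)\omega_e(y)$, where $\omega_e$ is the probe of $g_e$. Let $M_e$ be its sketch multiplied by $\sqrt{m_ed}/K$. Given the public randomness, the $M_e$ are independent, with

$$\mathbb EM_e[c]=\mu_e[c]:=\sum_{a:h(a)=c}\xi_e(a)g_e(a),\qquad\operatorname{Cov}(M_e)\preceq\tau_eI.$$

The estimator is $X=d^{-1}\sum_c\prod_eM_e[c]$, which is unbiased by (3). By monotonicity,

$$d^2\,\mathbb EX^2\le\mathbb E\sum_{c\ne c'}\prod_e\mu_e[c]\mu_e[c']+\mathbb E\sum_c\prod_e(\mu_e[c]^2+\tau_e).$$

Signs in different buckets are independent. Averaging over them first, the first term is at most $\mathbb E(\sum_a|\prod_eg_e(a)|)^2\le d^2$.

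For the second term, let $L_c=|h^{-1}(c)|$. Given $h$, each $\mu_e[c]$ has degree two in the independent signs $\xi_e,\omega_e$, and has second moment at most $L_c$. Hölder's inequality and hypercontractivity bound the conditional mean of the $c$-th summand by $C\prod_e(L_c+\tau_e)$.

The load $L_c$ is binomial with mean at most $\tau_{e_0}$, and $1\le\tau_{e_0}\le\tau_e$. Thus $\mathbb E\prod_e(L_c+\tau_e)\le C\prod_e\tau_e$. By (7), the second term is at most

$$CB\prod_e\tau_e\le2Cd\prod_{e\ne e_0}\tau_e\le2Cd^2.\qquad∎$$

**Step 3. Error bound of LDPCoreSketch.**

**Theorem 1.** For a linear query, if $n\ge(2K/\alpha)^CN^*/\epsilon^2$, then LDPCoreSketch satisfies $\mathbb E(\hat J-J)^2\le\alpha^2$ on every $K$-flat instance.

*Proof.* Let $\Lambda=1/\lambda_R$. The statistics have at most $\Lambda^C$ entries. By Lemmas 3 and 4, their total squared error has expectation at most $\Lambda^C/T$. Line 3 of Algorithm 2 does not increase it, being a projection onto a convex set containing $G_j$. Jensen's inequality and the independence of the probes give $\mathbb E\|A_e\|^2\le1$ and $\mathbb E\|W_v\|^2\le1$.

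By Markov's inequality, the following both hold except with probability $2R/\Lambda^2+\delta/8\le\delta/4$:

- All $A_e$ and $W_v$ have Euclidean norm at most $\Lambda$.
- Every statistic has Euclidean error at most $\eta=(8\Lambda^C/(T\delta))^{1/2}$.

Suppose they hold and $\eta\le1$. The true and estimated inverses in (4) have operator norm at most $\Lambda$. They differ by at most $\Lambda^2\eta$, by the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$.

Expression (4) is multilinear in at most $3R$ factors and is bounded by the product of their norms. Replacing the factors one at a time changes it by at most $3R\,\Lambda^2\eta\,(2\Lambda)^{3R}$. Take $T$ to be a sufficiently large constant power of $\Lambda$, rounded up. Then $\eta\le1$ and the change is at most $\delta/4$.

Clipping cannot increase the distance to $t$, and $|\hat t-t|\le1$ always. With Lemma 2, we get $\mathbb E|\hat t-t|\le\delta$, and hence $\mathbb E(\hat J-J)^2\le K^{2k}\delta=\alpha^2$. The number of groups is at most $(R+1)\Lambda^CT$, which is polynomial in $2K/\alpha$. ∎

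## V. A matching lower bound

This section does not require linearity.

### A. Hard instances

Identify the domain of $v$ with $[d'_v]\times\Sigma_v$, where $d'_v=d_v/2^{D_v-1}$. Given sign vectors $x_{e,v}\in\{\pm1\}^{d'_v}$, put $X_e(\mathbf i)=\prod_{v\in e}x_{e,v}(i_v)$ and

$$p_e\big((i_v,s_v)_{v\in e}\big)=\frac1{m_e}\Big(1+X_e(\mathbf i)\prod_{v\in e}s_v(e)\Big).$$

By (3), this is a 2-flat distribution. Expand the product in (2) over subsets of tables. By (3) and connectedness, only the empty set and $E$ contribute, so

$$J=1+\prod_v\operatorname{avg}_i\prod_{e\in E_v}x_{e,v}(i)\in[0,2]. \tag{8}$$

Let $(v^*,S)$ attain the maximum in (1). For $\theta=\pm1$, the prior $\mathbb P_\theta$ draws the sign vectors uniformly subject to the following constraints, for all $i$:

$$\prod_{e\in E_{v^*}}x_{e,v^*}(i)=\theta,\qquad\prod_{e\in E_v}x_{e,v}(i)=1\quad(v\ne v^*).$$

Under $\mathbb P_\theta$ we have $J=1+\theta$. In particular, the join is always empty under $\mathbb P_{-1}$.

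**Lemma 5.** Let a user of table $e$ apply an $\epsilon$-LDP randomizer $\rho$, and put $\underline\rho(o)=\min_z\rho(o\mid z)$. Given $x$, the report has law

$$\rho_x(o)=\operatorname{avg}_z\rho(o\mid z)+\sum_{\mathbf i}\kappa(o,\mathbf i)X_e(\mathbf i)\ \ge\ \underline\rho(o),$$

where, for every $\mathbf i$,

$$\sum_o\kappa(o,\mathbf i)=0,\qquad\sum_o\frac{\kappa(o,\mathbf i)^2}{\underline\rho(o)}\le\frac{C\epsilon^2}{m_e^2}.$$

*Proof.* The expansion holds with $\kappa(o,\mathbf i)=m_e^{-1}\sum_{\mathbf s}\rho(o\mid\mathbf i,\mathbf s)\prod_vs_v(e)$. The sum has at most $2^R$ terms, and their signs add to zero. This gives the first identity, and it also lets us subtract $\underline\rho(o)$ from each probability. Privacy then gives $|\kappa(o,\mathbf i)|\le2^R(\exp(\epsilon)-1)\underline\rho(o)/m_e$. Finally, $\sum_o\underline\rho(o)\le1$. ∎

### B. Analysis of the reports

**Theorem 2.** If $n\le c_0N^*/\epsilon^2$, then for every one-round $\epsilon$-LDP protocol, the server's views under $\mathbb P_{+1}$ and $\mathbb P_{-1}$ are within total variation distance $1/10$. In particular, no such protocol distinguishes $J=0$ from $J=2$ with probability $2/3$ on all 2-flat instances.

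*Proof.* It suffices to prove the bound for each value of the public randomness. Let $Y$ consist of all sign vectors at attributes other than $v^*$. Write $x_e=x_{e,v^*}$, and let $w=\prod_{e\in S}x_e$ coordinatewise. Let $\Pi=(\Pi_e)_{e\in S}$ be the reports of the tables in $S$.

*Reduction to information about $w$.* Since $S\ne E_{v^*}$, the vectors $(x_e)_{e\in S}$ are independent and uniform under both priors. So $(Y,\Pi,w)$ has the same law under both.

Given these variables, the remaining vectors at $v^*$ are uniform subject to having product $\theta w$. All reports can therefore be generated from $(Y,\Pi,\theta w)$ without further use of $\theta$. Compare both versions of this triple with the one whose last component is uniform and independent of $(Y,\Pi)$. Pinsker's inequality bounds the required distance by $\sqrt{2I(w;Y,\Pi)}$.

*One value at a time.* Let $x_{-i}$ consist of all coordinates of $(x_e)_{e\in S}$ other than coordinate $i$. The chain rule and further conditioning give

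$$I(w;Y,\Pi)\le\sum_i\big[\ln2-H(w(i)\mid x_{-i},Y,\Pi)\big].$$

Given $(x_{-i},Y,\Pi)$, the signs $x_e(i)$, $e\in S$, are independent, because both prior and likelihood factor over the tables. Call their conditional means $\beta_{e,i}$. Then $w(i)$ has conditional mean $\prod_e\beta_{e,i}$. A sign with mean $\beta$ has entropy at least $\ln2-\beta^2$.

Moreover, $\beta_{e,i}$ depends only on $Y$, $x_e$ and $\Pi_e$. These means are therefore independent across $e$ given $Y$, and

$$I(w;Y,\Pi)\le\sum_i\mathbb E_Y\prod_{e\in S}\mathbb E[\beta_{e,i}^2\mid Y]. \tag{9}$$

*One table at a time.* Fix $Y$ and $x_{-i}$, and let $Q^\pm$ be the laws of $\Pi_e$ when $x_e(i)=\pm1$. The conditional mean of $\beta_{e,i}^2$ is

$$\sum\frac{(Q^+-Q^-)^2}{2(Q^++Q^-)}\le\sum\big(\sqrt{Q^+}-\sqrt{Q^-}\big)^2\le\mathrm{KL}(Q^+\|Q^-).$$

The KL divergence adds over users, and each user's term is at most the $\chi^2$ divergence. By Lemma 5,

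$$\mathbb E[\beta_{e,i}^2\mid Y]\le Z_{e,i}:=\sum_{\text{users of }e}\sum_o\frac4{\underline\rho(o)}\Big(\sum_{\mathbf i:\,i_{v^*}=i}\kappa(o,\mathbf i)\prod_{v\in e\setminus\{v^*\}}x_{e,v}(i_v)\Big)^2.$$

The sign vectors of one table are independent and uniform. The inner sum thus contains at most $m_e/d_{v^*}$ orthonormal monomials of bounded degree. By the triangle inequality, hypercontractivity and Lemma 5,

$$\|Z_{e,i}\|_{|S|}\le C\,\mathbb EZ_{e,i}\le\frac{Cn\epsilon^2}{m_ed_{v^*}}.$$

Hölder's inequality in (9) now gives

$$I(w;Y,\Pi)\le d_{v^*}\prod_{e\in S}\frac{Cn\epsilon^2}{m_ed_{v^*}}=\Big(\frac{Cn\epsilon^2}{N^*}\Big)^{|S|}.$$

This is at most $1/200$ when $c_0$ is small enough. ∎

## VI. The cost of multiplying sketches

Fix the public randomness. Let $\mathcal A_e$ be the space of statistics $\sum_\nu\psi_\nu(o_\nu)$, where $\nu$ ranges over the users of table $e$ and the $\psi_\nu$ are arbitrary functions. A **product estimator** is a linear combination of products $\prod_e\phi_e$ with $\phi_e\in\mathcal A_e$.

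This class contains each row estimator of the multi-way LDPJoinSketch, for any dimensions and hash functions, and any average of rows. It also contains the join of tables reconstructed by a linear frequency oracle.

Put $\gamma_v=(D_v-2)/(D_v-1)$ and

$$N^\times=\max_e\ m_e\prod_{v\in e}d_v^{\gamma_v}.$$

For comparison, when all $m_e$ equal $m$, formula (1) reads $N^*=m\max_vd_v^{\gamma_v}$. LDPCoreSketch thus replaces a product over attributes by a maximum.

**Theorem 3.**

(a) For every query, a product estimator attains mean squared error $\alpha^2$ on $K$-flat instances when $n\ge(2K/\alpha)^CN^\times/\epsilon^2$.

(b) Suppose the query is *regular*: $D_v=D$ for all $v$ and $m_e=m$ for all $e$. If a product estimator, with any $\epsilon$-LDP randomizers, has mean squared error at most $1/4$ on all 2-flat instances, then $n\epsilon^2\ge c_0N^\times=c_0m^{2-1/(D-1)}$.

*Proof of (a).* Split the domain of $v$ into $B_v$ equal buckets, where $B_v$ is the least power of two with $B_v\ge d_v^{\gamma_v}$. Draw matched signs $\xi_{e,v}$ independently at each attribute.

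Table $e$ uses the $B_e=\prod_{v\in e}B_v$ product buckets, the sign $\prod_{v\in e}\xi_{e,v}(z_v)$, and $\lceil9m_eB_e/\epsilon^2\rceil$ users. Let $M_e$ be its sketch multiplied by $m_e/K$. Its mean is the vector of signed bucket sums of $f_e$, and its covariance is at most $(m_e/B_e)I$. By (3),

$$X=\Big(\prod_vd_v\Big)^{-1}\sum_{\mathbf c\in\prod_v[B_v]}\prod_eM_e[\mathbf c_e]$$

has mean $t$.

The signed bucket sums of a table $\sigma_e$ of independent random signs have covariance exactly $(m_e/B_e)I$. By monotonicity, $\mathbb EX^2$ is at most the second moment of the noiseless estimator for the tables $f_e+\sigma_e$, whose entries are at most 2 in absolute value. Expanding that square gives $\mathbb EX^2\le4^k\prod_v(N_v/d_v^2)$. Here $N_v$ counts the pairs of lists $(a_e),(a'_e)$, indexed by $E_v$ and each lying within one bucket, for which

$$\mathbb E\prod_{e\in E_v}\xi_{e,v}(a_e)\xi_{e,v}(a'_e)\ne0.$$

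By (3), either $a_e=a'_e$ for all $e$, or all the sets $\{a_e,a'_e\}$ equal the same two-element set. Hence

$$N_v\le B_v(d_v/B_v)^{D_v}+2^{D_v}d_v^2\le Cd_v^2.$$

So $\mathbb EX^2\le C$. Average $\lceil CK^{2k}/\alpha^2\rceil$ independent copies of $K^kX$. ∎

*Proof of (b).* Let $\mathbb P_0$ be the prior under which all $x_{e,v}$ are independent and uniform. By (8) and the accuracy assumption,

$$\mathbb E_0\hat J^2\le(5/2)^2,\qquad\mathbb E_{+1}\hat J-\mathbb E_{-1}\hat J\ge1. \tag{10}$$

Fix the public randomness. Choose a basis $1,\phi_{e,1},\phi_{e,2},\dots$ of $\mathcal A_e$ that is orthonormal under $\mathbb P_0$. Tables are independent under $\mathbb P_0$, so the products of basis functions are orthonormal, and $\hat J$ lies in their span. By Lemma 5,

$$\mathbb E[\phi_{e,j}\mid x]=\sum_{\mathbf i}b_e(j,\mathbf i)X_e(\mathbf i),\qquad b_e(j,\mathbf i)=\mathbb E_0[\phi_{e,j}X_e(\mathbf i)].$$

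Consider a product with one monomial $X_e(\mathbf i_e)$ from each table in a nonempty set. By (3) and connectedness, its mean under $\mathbb P_\theta$ is zero unless all tables occur and their indices agree at every attribute. In that case the mean is $\theta$. Expanding $\hat J$ and applying Cauchy–Schwarz gives

$$|\mathbb E_{+1}\hat J-\mathbb E_{-1}\hat J|\le2\,(\Xi\cdot\mathbb E_0\hat J^2)^{1/2}, \tag{11}$$

where

$$\Xi=\sum_{(j_e)}\Big(\sum_{\mathbf i}\prod_eb_e(j_e,\mathbf i_e)\Big)^2=\sum_{\mathbf i,\mathbf i'}\prod_e\Gamma_e(\mathbf i_e,\mathbf i'_e),\qquad\Gamma_e=b_e^Tb_e.$$

In this display $\mathbf i$ and $\mathbf i'$ range over $\prod_v[d'_v]$.

The matrix $\Gamma_e$ is the Gram matrix of the projections of the orthonormal variables $X_e(\mathbf i)$ onto $\mathcal A_e$. Hence $0\preceq\Gamma_e\preceq I$. To bound its diagonal, take any $\phi=\sum_\nu\psi_\nu\in\mathcal A_e$. For every $x$, Lemma 5 and Cauchy–Schwarz give

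$$\big(\mathbb E_0[\phi X_e(\mathbf i)]\big)^2=\Big(\sum_{\nu,o}\big(\psi_\nu(o)-\mathbb E[\psi_\nu\mid x]\big)\kappa_\nu(o,\mathbf i)\Big)^2\le\zeta\operatorname{Var}(\phi\mid x),$$

where $\zeta=Cn\epsilon^2/m^2$. Averaged over $x$, the right side is at most $\zeta\,\mathbb E_0\phi^2$. So the diagonal entries of $\Gamma_e$, and hence all its entries, are at most $\zeta$ in absolute value. Consequently,

$$\sum_{\mathbf i,\mathbf i'}|\Gamma_e(\mathbf i,\mathbf i')|^D\le\zeta^{D-2}\operatorname{tr}\Gamma_e^2\le\zeta^{D-2}\operatorname{tr}\Gamma_e\le m\zeta^{D-1}.$$

The sum $\Xi$ is itself a join, in which attribute $v$ takes the pairs $(i_v,i'_v)$ as values. Finner's inequality gives $\Xi\le(m\zeta^{D-1})^{k/D}$ for every value of the public randomness. Averaging (11) over that randomness and using (10), we obtain $1\le25(m\zeta^{D-1})^{k/D}$. This is the claimed bound. ∎

## VII. Extension to fixed tables

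The tables in [1] are fixed rather than sampled. If $p_e$ is the empirical distribution of table $e$, then (2) is the exact join size, and our main bounds carry over.

**Upper bound.** If Algorithm 2 uses $L$ groups, let every user take part in all groups of their table, with budget $\epsilon/L$ and fresh randomness each time. The sketches remain independent given the public functions. The proof of Lemma 1 gives covariance at most $9L^2I/(n\epsilon^2)$. Theorem 1 therefore holds with a larger $C$ and at most $L$ bits per user.

**Lower bound.** Suppose also that $n\ge C\max_em_e\ln m_e$. By a Chernoff bound, with probability at least $0.99$ every supported tuple of a hard instance occurs $(1\pm\frac1{4k})2n/m_e$ times. The sampled tables are then 3-flat, with $J\ge3/2$ under $\mathbb P_{+1}$ and $J=0$ under $\mathbb P_{-1}$. By Theorem 2, these cases cannot be distinguished with probability $2/3$ when $n\le c_0N^*/\epsilon^2$.

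**Discussion.** LDPCoreSketch uses the numbers $d_v$ but never enumerates the domains. They may therefore be unknown subsets of a much larger universe.

Linearity cannot be dropped from Theorem 1. For three tables on the same two attributes of size $d$, formula (1) gives $d^{5/2}$. Merging the attributes and applying Theorem 2 shows that order $d^3/\epsilon^2$ users are needed. For queries that remain nonlinear after merging, we only prove that the answer lies between $N^*/\epsilon^2$ and $N^\times/\epsilon^2$, up to constants.

The dependence on $K/\alpha$ is a polynomial of large degree, and we do not claim that it is optimal or practical. Theorem 3(b) concerns mean squared error and does not cover nonlinear post-processing such as a median of rows. Theorem 2 covers all post-processing.

## VIII. Conclusion

For flat tables and linear queries, formula (1) gives the number of users needed to estimate a join size in one round of LDP. It depends only on the tables that meet at each attribute. Multiplying sketches is optimal for chains and cycles but loses a polynomial factor on cliques with four or more attributes, and a low-rank step on the server removes that loss. Nonlinear queries, heavily skewed tables and interactive protocols are not settled by these results.

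## References

[1] M. Zhang, X. Liu, L. Yin. Sketches-based join size estimation under local differential privacy. arXiv:2405.11419, 2024.

[2] N. Alon, P. Gibbons, Y. Matias, M. Szegedy. Tracking join and self-join sizes in limited storage. PODS, 1999.

[3] G. Cormode, M. Garofalakis. Sketching streams through the net: distributed approximate query tracking. VLDB, 2005.

[4] A. Dobra, M. Garofalakis, J. Gehrke, R. Rastogi. Processing complex aggregate queries over data streams. SIGMOD, 2002.

[5] Y. Izenov, A. Datta, F. Rusu, J. H. Shin. Online sketch-based query optimization. arXiv:2102.02440, 2021.

[6] M. Heddes, I. Nunes, T. Givargis, A. Nicolau. Convolution and cross-correlation of count sketches enables fast cardinality estimation of multi-join queries. SIGMOD, 2024.

[7] M. Heddes, I. Nunes, T. Givargis, A. Nicolau. Approximating tensor network contraction with sketches. arXiv:2603.07387, 2026.

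[8] J. Kallaugher, M. Kapralov, E. Price. The sketching complexity of graph and hypergraph counting. FOCS, 2018.

[9] J. Acharya, C. Canonne, C. Freitag, Z. Sun, H. Tyagi. Inference under information constraints III: local privacy constraints. arXiv:2101.07981, 2021.

[10] R. Busa-Fekete, U. Syed. Near-optimal algorithms for private estimation and sequential testing of collision probability. arXiv:2504.13804, 2025.

[11] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sealfon. On computing pairwise statistics with local differential privacy. arXiv:2406.16305, 2024.

[12] C. Butucea, Y. Issartel. Locally differentially private estimation of nonlinear functionals of discrete distributions. arXiv:2107.03940, 2021.

[13] Y. Issartel. Functional estimation under local differential privacy: general lower bounds and applications to entropy and power sums. arXiv:2611.25063, 2026.

[14] Y. Hu, K. Wang, W. Dong. Acyclic graph pattern counting under local differential privacy. arXiv:2603.19671, 2026.

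[15] X. Chen, P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.

[16] N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.

[17] Y. Sun, Y. Guo, C. Luo, J. Tropp, M. Udell. Low-rank Tucker approximation of a tensor from streaming data. SIAM J. Math. Data Sci., 2020.

[18] A. Frieze, R. Kannan. Quick approximation to matrices and applications. Combinatorica, 1999.

[19] Y. Kohayakawa, B. Nagle, V. Rödl, M. Schacht. Weak hypergraph regularity and linear hypergraphs. J. Combin. Theory Ser. B, 2010.

[20] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.

[21] J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.

[22] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

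[23] H. Finner. A generalization of Hölder's inequality and some probability inequalities. Ann. Probab., 1992.

[24] Apple Differential Privacy Team. Learning with privacy at scale. 2017.
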